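# Beyond Restarts: A Short Proof for Differentially Private Stochastic Optimization with Heavy Tails and Tsybakov Noise Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Differentially Private Stochastic Convex Optimization (DP-SCO) when the gradient has a bounded $k$-th moment, $k\ge2$, and the population risk satisfies the Tsybakov Noise Condition (TNC) with an unknown parameter $\theta\ge\bar\theta>1$. The main theorem of Xu et al. (2025) gives an $(\varepsilon,\delta)$-DP algorithm whose excess risk is, with high probability,
$$\tilde O\Big(\Big(\widetilde R_{2k,n}\Big(\tfrac1{\sqrt n}+\big(\tfrac{\sqrt{d\log(1/\delta)}}{\varepsilon n}\big)^{\frac{k-1}{k}}\Big)\Big)^{\frac{\theta}{\theta-1}}\Big).$$
Here $n$ is the sample size, $d$ is the dimension and $\widetilde R_{2k,n}$ is a moment parameter. We give a short proof of this guarantee using a single loop of noisy proximal steps with halving stepsizes. Each step needs concentration at only one point, and TNC is used only after the loop has ended. The proof requires neither Lipschitz losses nor Lipschitz gradients, and it works under a weaker moment assumption.

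## 1 Introduction

DP-SCO asks how well an expected convex loss can be minimized from samples under differential privacy (Dwork et al., 2006). For uniformly Lipschitz losses the optimal rates are known (Bassily et al., 2019; Feldman et al., 2020). For heavy-tailed data the Lipschitz constant can be huge or infinite, so later work replaces it by a moment of the gradient (Wang et al., 2020; Kamath et al., 2022; Lowy & Razaviyayn, 2023; Asi et al., 2024).

Xu et al. (2025) obtain faster heavy-tailed rates under TNC. Their main result is Theorem 2 for $\theta\ge2$, extended in Theorem 3 to $\theta\ge\bar\theta>1$. The argument has three levels. Clipped gradient descent solves a regularized empirical problem. A localization loop, analyzed with the generalization theorem of Feldman & Vondrák (2019), turns this into a method for convex risks. A restart loop then exploits TNC, with a different schedule and proof for each of the two theorems.

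The shortest alternative we know in the literature is to place the algorithm of Asi et al. (2024) inside the restart scheme of Asi et al. (2021). This avoids the generalization theorem, but it keeps both loops and adds a third to boost the success probability. This raises the following question:

**Can the high-probability rate for heavy-tailed DP-SCO under TNC be proved with one loop and one concentration step per iteration?**

We show that it can. The contributions are as follows (see Table 1).

1. We show that noisy proximal steps with halving stepsizes end very close to a point where the population risk has a small subgradient (Theorem 1). The proof uses monotonicity of subgradients, Bernstein's inequality and the Gaussian mechanism.
2. Under TNC, a small subgradient implies a small excess risk. This gives the guarantee of Theorems 2 and 3 of Xu et al. (2025) by one argument (Theorem 2), without their Lipschitz and smoothness assumptions.
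3. The same run gives the expected risk bound of their Theorem 7, without its requirement that $\varepsilon$ be very small (Theorem 3).

We prove these guarantees for a different algorithm and do not reanalyze theirs. Their lower bounds are separate results, which we do not revisit.

**Table 1:** Structure of existing high-probability proofs. Iterations of the solver for a single regularized empirical problem are not counted as a loop. The moment parameters are defined in Section 3.

| | Risk | Gradient scale | Nested loops | Source of high probability |
|---|---|---|---|---|
| Asi et al. (2021) | TNC | Lipschitz constant | restarts, localization | Feldman–Vondrák theorem |
| Asi et al. (2024) | convex | $\tilde r_k$ | localization, repetition | geometric aggregation |
| Lowy (2026), pure DP | convex | $\tilde r_k$ | localization, repetition, domain shrinking | geometric aggregation |
| Xu et al. (2025) | TNC | $\widetilde R_{2k,n}$ | restarts, localization | Feldman–Vondrák theorem |
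| This paper | convex and TNC | $r_k\le\min\{\tilde r_k,\sqrt2\widetilde R_{2k,n}\}$ | one loop | Bernstein's inequality |

## 2 Related Work

**DP-SCO with Heavy-tailed Data.** The closest works are Asi et al. (2024) and Lowy (2026). The former tracks minimizers of regularized population risks, as Davis et al. (2021) do without privacy, and we do the same. The latter replaces gradient clipping by the classical Lipschitz extension and perturbs the regularized minimizer. We take this device, and the convex program in Remark 4, from that paper. Both works bound the truncation bias uniformly over a region. We need it only at the population proximal point, which removes both the aggregation and the domain shrinking.

**Proximal Steps and Small Gradients.** Output perturbation is due to Chaudhuri et al. (2011), and our loop has the form of the phased ERM of Feldman et al. (2020). Geometrically increasing regularization was used to find nearly stationary points by Allen-Zhu (2018), Davis & Drusvyatskiy (2018) and Foster et al. (2019), and under privacy by Arora et al. (2023). Lemma 6 is a version of this idea in which the regularizers do not accumulate. It extends the fact that subgradient norms do not increase along exact proximal steps (Güler, 1991). Comparing a regularized empirical minimizer with a fixed point through monotonicity is also standard; see, for example, Lemma 2.2 of Areces et al. (2026).

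**Loss Functions with TNC.** Adaptation to TNC is usually obtained by restarting a convex solver (Liu et al., 2018; Asi et al., 2021; Su et al., 2022). We use instead the known fact that growth of a convex function implies a Kurdyka–Łojasiewicz inequality (Bolte et al., 2017). Asi et al. (2021) and Menart et al. (2024) use such inequalities for private empirical risk minimization. Our contribution is the way these ingredients are combined.

## 3 Preliminaries

All norms are Euclidean. The set $\mathcal W\subset\mathbb R^d$ is compact and convex with diameter $D$, and $\Pi_{\mathcal W}$ is the projection onto it. Two datasets are neighbors if they differ in one entry.

**Definition 1** (DP and zCDP; Dwork et al., 2006; Bun & Steinke, 2016). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$ for all neighbors $S,S'$ and events $E$. It is $\rho$-zCDP if, for all neighbors and all $\alpha>1$, the Rényi divergence of order $\alpha$ between $\mathcal A(S)$ and $\mathcal A(S')$ is at most $\rho\alpha$.

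**Definition 2** (DP-SCO). Let $f(\cdot,x)$ be convex and differentiable on $\mathcal W$ for every $x$. Given $n$ i.i.d. samples from an unknown distribution $\mathcal D$, the task is to privately minimize $F(w)=\mathbb E_{x\sim\mathcal D}f(w,x)$ over $\mathcal W$. We write $F^*$ for the minimum and $\mathcal W_*$ for the set of minimizers.

**Definition 3** (TNC). For $\theta>1$ and $\lambda>0$, the function $F$ is $(\theta,\lambda)$-TNC if $F(w)-F^*\ge\lambda\operatorname{dist}(w,\mathcal W_*)^\theta$ for all $w\in\mathcal W$.

**Assumption 1.** For some known $k\ge2$ and $r>0$,
$$r_k:=\sup_{w\in\mathcal W}\big(\mathbb E\|\nabla f(w,x)\|^k\big)^{1/k}\le r .$$

Difference quotients of convex functions are monotone, so the directional derivatives of $F$ within $\mathcal W$ are given by $\nabla F(w):=\mathbb E\nabla f(w,x)$. Thus $\|\nabla F\|\le r$, and $F$ is $r$-Lipschitz.

Xu et al. (2025) use the following parameters, which have the supremum inside the expectation:
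$$\tilde r_{k,N}=\Big(\mathbb E\sup_{w\in\mathcal W}\frac1N\sum_{j=1}^N\|\nabla f(w,x_j)\|^k\Big)^{1/k},\qquad \tilde r_k=\tilde r_{k,1},\qquad \widetilde R_{k,n}^2=\sum_{i=1}^{\log_2n}2^{-i}\,\tilde r_{k,2^{-i}n}^2 .$$
By Jensen's inequality, $r_k\le\tilde r_k$ and $r_k\le r_{2k}\le\tilde r_{2k,N}$ for every $N$. Keeping only the term $i=1$ gives $\widetilde R_{2k,n}^2\ge r_k^2/2$. Hence
$$\text{Assumption 1 holds with } r=\tilde r_k \text{ and with } r=\sqrt2\,\widetilde R_{2k,n}. \tag{1}$$

**Definition 4** (Subgradient and proximal point). For a continuous convex $G:\mathcal W\to\mathbb R$, let $\partial G(w)$ be the set of $g$ such that $G(v)\ge G(w)+\langle g,v-w\rangle$ for all $v\in\mathcal W$. For $\eta>0$, let
$$\operatorname{prox}_{\eta G}(z)=\arg\min_{w\in\mathcal W}\Big\{G(w)+\frac{\|w-z\|^2}{2\eta}\Big\}.$$

Subgradients are taken relative to $\mathcal W$, so $0\in\partial G(w)$ at every minimizer $w$. We use the optimality condition for the proximal point and the monotonicity of subgradients:
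$$y=\operatorname{prox}_{\eta G}(z)\ \Longrightarrow\ (z-y)/\eta\in\partial G(y), \tag{2}$$
$$g\in\partial G(w),\ g'\in\partial G(w')\ \Longrightarrow\ \langle g-g',w-w'\rangle\ge0. \tag{3}$$

The next two lemmas are classical. Their proofs, like all others, are in the Appendix.

**Lemma 1.** If $F$ is $(\theta,\lambda)$-TNC and $g\in\partial F(w)$, then
$$F(w)-F^*\le\lambda^{-\frac1{\theta-1}}\|g\|^{\frac\theta{\theta-1}}.$$
Under Assumption 1, every $w\in\mathcal W$ also satisfies $\operatorname{dist}(w,\mathcal W_*)\le R_*$ and $F(w)-F^*\le rR_*$, where $R_*:=(r/\lambda)^{\frac1{\theta-1}}$.

**Lemma 2** (Lipschitz extension). For $C>0$, let
$$f_C(w,x)=\min_{u\in\mathcal W}\{f(u,x)+C\|w-u\|\}.$$
Then $f_C(\cdot,x)$ is convex and $C$-Lipschitz on $\mathbb R^d$, so it has a subgradient of norm at most $C$ at every point. If $p\in\mathcal W$ and $\|\nabla f(p,x)\|\le C$, then $\nabla f(p,x)\in\partial f_C(p,x)$.

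## 4 Large or Infinite Lipschitz Constant Case

Algorithm 1 splits the data into $m$ equal batches. On each batch it takes one proximal step for the extended loss, adds Gaussian noise and halves the stepsize. Its parameters are
$$s=\Big\lfloor\frac nm\Big\rfloor,\qquad \ell=\log\frac{3m}\beta,\qquad t=\frac\ell s+\frac{\sqrt d+\sqrt{2\ell}}{s\sqrt\rho},\qquad C=r\,t^{-1/k},\qquad a=r\sqrt{\frac{2\ell}s}+5Ct .$$
The quantity $a$ will bound the error of one step divided by its stepsize.

We assume $n\ge2m\ell$, so that $s\ge n/(2m)\ge\ell$. Since $Ct=r\,t^{\frac{k-1}k}$ and $(\ell/s)^{\frac{k-1}k}\le\sqrt{\ell/s}$, we have
$$\frac r{\sqrt n}\le a\le O\bigg(r\Big(\sqrt{\frac{m\ell}n}+\Big(\frac{m\sqrt{d+\ell}}{n\sqrt\rho}\Big)^{\frac{k-1}k}\Big)\bigg). \tag{4}$$

> **Algorithm 1** Noisy Proximal Method with Halving Stepsizes
>
> **Input:** dataset $S$, initial point $w_0\in\mathcal W$, initial radius $R_0>0$, number of steps $m$, moment parameters $k,r$, privacy parameter $\rho$, failure probability $\beta\in(0,1)$.
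>
> 1. Take disjoint batches $S_1,\dots,S_m$ of size $s$ from $S$.
> 2. For $i=1,\dots,m$:
>    - Set $\eta_i=2^{-i}R_0/a$ and $G_i=\frac1s\sum_{x\in S_i}f_C(\cdot,x)$.
>    - Compute, by any deterministic rule, a point $q_i$ within distance $\eta_iC/s$ of $\operatorname{prox}_{\eta_iG_i}(w_{i-1})$.
>    - Set $w_i=\Pi_{\mathcal W}(q_i+\xi_i)$, where $\xi_i\sim\mathcal N(0,\sigma_i^2\mathbb I_d)$ and $\sigma_i=\frac{3\eta_iC}{s\sqrt\rho}$.
>
> **Return** $w_m$.

We begin with a guarantee for general convex risks.

**Theorem 1.** Algorithm 1 is $\rho$-zCDP. If Assumption 1 holds and $R_0\ge\operatorname{dist}(w_0,\mathcal W_*)$, then with probability at least $1-\beta$ there are $p\in\mathcal W$ and $g\in\partial F(p)$ such that
$$\|w_m-p\|\le2^{-m}R_0\qquad\text{and}\qquad\|g\|\le2a\sqrt m .$$

**Remark 1.** With $R_0=D$ and $m=\lceil\log_2n\rceil$, this gives $F(w_m)-F^*\le D(2a\sqrt m+r/n)$. By (1) and (4), that is the convex rate in Theorem 1 of Xu et al. (2025).

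Applying Lemma 1 at the point $p$ gives the main theorem.

**Theorem 2.** Let $\bar\theta>1$, $K\ge1$, $n\ge2$, $0<\delta<1$ and $0<\varepsilon\le2\log(1/\delta)$. Algorithm 1 with
$$\rho=\frac{\varepsilon^2}{8\log(1/\delta)},\qquad m=\Big\lceil\log_2K+\frac{\bar\theta}{2(\bar\theta-1)}\log_2n\Big\rceil$$
is $(\varepsilon,\delta)$-DP. Suppose that Assumption 1 holds, that $F$ is $(\theta,\lambda)$-TNC with $\theta\ge\bar\theta$, and that the input radius satisfies $\operatorname{dist}(w_0,\mathcal W_*)\le R_0\le KR_*$. Then, with probability at least $1-\beta$,
$$F(w_m)-F^*\le\frac{2\,(2a\sqrt m)^{\frac\theta{\theta-1}}}{\lambda^{\frac1{\theta-1}}}
=\tilde O\Bigg(\frac1{\lambda^{\frac1{\theta-1}}}\bigg(r\Big(\frac1{\sqrt n}+\Big(\frac{\sqrt{d\log(1/\delta)}}{\varepsilon n}\Big)^{\frac{k-1}k}\Big)\bigg)^{\frac\theta{\theta-1}}\Bigg).$$
Here $\bar\theta$ is treated as a constant, and $\tilde O$ hides the powers of $\log n$, $\log K$ and $\log(1/\beta)$ that come from $m$ and $\ell$.

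**Remark 2.** Taking $r=\sqrt2\widetilde R_{2k,n}$, as (1) allows, gives the bound of Theorem 3 of Xu et al. (2025). The case $\bar\theta=2$ gives the bound of their Theorem 2. The condition $n\ge2m\ell$ loses nothing: otherwise $r\le r\sqrt{2m\ell/n}$, and $w_0$ already meets the $\tilde O$ bound by Lemma 1.

**Remark 3** (Choice of $R_0$). The condition on $R_0$ concerns the tuning and excludes no instance. By Lemma 1, $R_0=R_*$ is always admissible, and overestimating it by a factor $K$ costs only powers of $\log K$. If the minimizer is unique, then $D\le2R_*$, so $R_0=D$ and $K=2$ work without knowledge of $\theta$ or $\lambda$. In general, $R_0=D$ works with any $K\ge\max\{1,D/R_*\}$.

Algorithms 4 and 5 of Xu et al. (2025) take the same input. The proof of their Theorem 2 uses that $R_0$ bounds the initial distance and that $\lambda R_0^{\theta-1}$ is at most the moment parameter. This corresponds to $K=1$.

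Their algorithms do need some condition of this kind. On $[0,1]\times[0,\tau]$, the loss $f(w,x)=\langle e_2,w\rangle$ is $(2,1/\tau)$-TNC, so for fixed privacy parameters the bound is $\tilde O(\tau/n)$. With $R_0=2$, their final Gaussian noise does not depend on $\tau$. Once $\tau$ is far below that noise level, the error is at least $\tau$ with probability close to $1/2$.

**Remark 4** (Computation). Following Lowy (2026), $q_i$ can be found by minimizing the convex function
$$\frac1s\sum_{x_j\in S_i}\big(f(u_j,x_j)+C\|w-u_j\|\big)+\frac{\|w-w_{i-1}\|^2}{2\eta_i}$$
over $(w,u_1,\dots,u_s)\in\mathcal W^{s+1}$. Its minimum over the $u_j$ is $1/\eta_i$-strongly convex in $w$, so objective error $\eta_iC^2/(2s^2)$ suffices. If the losses are $L_f$-Lipschitz, as in Xu et al. (2025), the projected subgradient method reaches this error in $\operatorname{poly}(s,L_f/C,D/(\eta_iC))$ steps. For fixed $\bar\theta$ and in the nontrivial range $t\le1$, this is polynomial in $n$, $K$, $D/R_0$ and $L_f/r$. We do not claim an improvement in running time.

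## 5 Relax the Privacy Budget Assumption

For losses that are not Lipschitz, Theorem 7 of Xu et al. (2025) bounds the expected excess risk in terms of $\tilde r_k$. It uses a further algorithm based on shuffling, which requires $\varepsilon=\tilde O(n^{-1/2})$. Theorem 2 involves no Lipschitz constant, so it gives this bound for the full range of $\varepsilon$.

**Theorem 3.** In the setting of Theorem 2, take $r=\tilde r_k$ and $\beta=n^{-\frac{\bar\theta}{2(\bar\theta-1)}}$. Then
$$\mathbb EF(w_m)-F^*\le\tilde O\Bigg(\frac1{\lambda^{\frac1{\theta-1}}}\bigg(\tilde r_k\Big(\frac1{\sqrt n}+\Big(\frac{\sqrt{d\log(1/\delta)}}{\varepsilon n}\Big)^{\frac{k-1}k}\Big)\bigg)^{\frac\theta{\theta-1}}\Bigg).$$

## 6 Conclusion

The heavy-tailed DP-SCO rate under TNC follows from two facts about proximal steps. The error of one step is controlled by sample subgradients at a single point, which gives high probability under a pointwise moment bound. Inexact steps with halving stepsizes keep the population subgradient small, which gives adaptation to TNC without restarts. We have not optimized the logarithmic factors.

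## Appendix A: Omitted Proofs

### Proof of Lemma 1

Let $\Delta=\operatorname{dist}(w,\mathcal W_*)$. TNC and the subgradient inequality give
$$\lambda\Delta^\theta\le F(w)-F^*\le\|g\|\Delta .$$
Hence $\Delta\le(\|g\|/\lambda)^{\frac1{\theta-1}}$, and substituting this on the right proves the first claim. For the other claims, take $g=\nabla F(w)$, which has norm at most $r$. ∎

### Proof of Lemma 2

The function $f(u,x)+C\|w-u\|$ is jointly convex in $(w,u)$ and $C$-Lipschitz in $w$. Its minimum over $u$ is therefore convex and $C$-Lipschitz.

Now let $g=\nabla f(p,x)$ with $\|g\|\le C$. For all $u\in\mathcal W$ and all $w$,
$$f(u,x)+C\|w-u\|\ge f(p,x)+\langle g,u-p\rangle+\langle g,w-u\rangle\ge f_C(p,x)+\langle g,w-p\rangle .$$
Minimizing over $u$ shows that $g\in\partial f_C(p,x)$. ∎

### Proof of Theorem 1

Apart from basic properties of convex functions and of Rényi divergence, we use only the following two standard results.

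**Lemma 3** (Bun & Steinke, 2016, Propositions 1.6 and 1.3). If a statistic changes by at most $\Delta$ in norm between neighboring datasets, then adding $\mathcal N(0,\sigma^2\mathbb I_d)$ to it is $\frac{\Delta^2}{2\sigma^2}$-zCDP. Every $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for all $\delta\in(0,1)$.

**Lemma 4.** Let $\ell>0$.

(i) (Bernstein's inequality; Pinelis, 1994; Smale & Zhou, 2007, Lemma 2.) Let $\bar h$ be the average of $s$ independent copies of a random vector $h$ with $\|h\|\le C$ and $\mathbb E\|h\|^2\le r^2$. With probability at least $1-2e^{-\ell}$,
$$\|\bar h-\mathbb Eh\|\le r\sqrt{2\ell/s}+2C\ell/s .$$

(ii) (Laurent & Massart, 2000, Lemma 1.) If $\xi\sim\mathcal N(0,\sigma^2\mathbb I_d)$, then $\|\xi\|\le\sigma(\sqrt d+\sqrt{2\ell})$ with probability at least $1-e^{-\ell}$.

**Privacy.** Suppose two neighboring datasets differ in batch $i$. Then $w_{i-1}$ has the same law under both, and we condition on $w_{i-1}=z$. Let $G,G'$ be the two versions of $G_i$, and let $y,y'$ be their proximal points. By (2),
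$$G(y')-G(y)\ge\frac{\langle z-y,\,y'-y\rangle}{\eta_i},\qquad G'(y)-G'(y')\ge\frac{\langle z-y',\,y-y'\rangle}{\eta_i}.$$
The function $G-G'$ is $2C/s$-Lipschitz by Lemma 2. Adding the two inequalities gives
$$\frac{\|y-y'\|^2}{\eta_i}\le(G-G')(y')-(G-G')(y)\le\frac{2C}s\|y-y'\| .$$
So $\|y-y'\|\le2\eta_iC/s$, and $q_i$ changes by at most $4\eta_iC/s$. By Lemma 3, releasing $q_i+\xi_i$ is $\frac89\rho$-zCDP. The rest of the run does not read batch $i$, so it is post-processing.

**Utility.** Define the population proximal points
$$p_i=\operatorname{prox}_{\eta_iF}(w_{i-1}),\qquad i=1,\dots,m .$$
We first show that each iterate is close to the corresponding $p_i$.

**Lemma 5.** For each $i\in\{1,\dots,m\}$, with probability at least $1-\beta/m$ we have $\|w_i-p_i\|\le a\eta_i$.

*Proof.* Condition on $z=w_{i-1}$, and write $\eta=\eta_i$, $p=p_i$ and $y=\operatorname{prox}_{\eta G_i}(z)$. The point $p$ is now fixed, while $S_i$ is still an i.i.d. sample.

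If $\|\nabla f(p,x)\|\le C$, let $h(x)=\nabla f(p,x)$. Otherwise let $h(x)$ be the element of $\partial f_C(p,x)$ of least norm. By Lemma 2, in both cases
$$h(x)\in\partial f_C(p,x),\qquad\|h(x)\|\le\min\{C,\|\nabla f(p,x)\|\}.$$
In particular, $\bar h=\frac1s\sum_{x\in S_i}h(x)$ belongs to $\partial G_i(p)$. By (2) and (3) for $G_i$, and by first-order optimality of $p$,
$$\Big\langle\frac{z-y}\eta-\bar h,\;y-p\Big\rangle\ge0,\qquad\Big\langle\nabla F(p)+\frac{p-z}\eta,\;y-p\Big\rangle\ge0 .$$
Their sum is $\|y-p\|^2/\eta\le\langle\nabla F(p)-\bar h,\,y-p\rangle$. Hence
$$\|y-p\|\le\eta\,\|\bar h-\nabla F(p)\| . \tag{5}$$

The vectors $h(x)$ and $\nabla f(p,x)$ differ only when $\|\nabla f(p,x)\|>C$, so
$$\|\mathbb Eh-\nabla F(p)\|\le2\,\mathbb E\big[\|\nabla f(p,x)\|\,\mathbf 1\{\|\nabla f(p,x)\|>C\}\big]\le\frac{2r^k}{C^{k-1}}=2Ct .$$
Also $\|h\|\le C$ and $\mathbb E\|h\|^2\le r^2$. Thus both bounds of Lemma 4 hold with probability at least $1-3e^{-\ell}=1-\beta/m$.

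Projection onto $\mathcal W$ does not increase the distance to $p$, so $\|w_i-p\|\le\|y-p\|+\|q_i-y\|+\|\xi_i\|$. Using (5) and then $\ell\ge1$,
$$\frac{\|w_i-p\|}\eta\le\Big(2Ct+r\sqrt{\frac{2\ell}s}+\frac{2C\ell}s\Big)+\frac Cs+\frac{3C(\sqrt d+\sqrt{2\ell})}{s\sqrt\rho}\le r\sqrt{\frac{2\ell}s}+5Ct=a .\qquad∎$$

The remaining step is deterministic.

**Lemma 6.** If $\|w_i-p_i\|\le a\eta_i$ for $i=1,\dots,m$, then $\partial F(p_m)$ contains a vector of norm at most $2a\sqrt m$.

*Proof.* Let $p_0$ be the minimizer of $F$ nearest to $w_0$, and let $\eta_0=R_0/a$. Then $\|w_0-p_0\|\le a\eta_0$ as well. Put $g_0=0$ and, for $i\ge1$,
$$g_i=\frac{w_{i-1}-p_i}{\eta_i},\qquad v_i=\frac{w_{i-1}-p_{i-1}}{\eta_i}.$$
We have $g_0\in\partial F(p_0)$, and $g_i\in\partial F(p_i)$ by (2). Moreover $\|v_i\|\le a\eta_{i-1}/\eta_i=2a$.

Since $p_i-p_{i-1}=\eta_i(v_i-g_i)$, monotonicity (3) gives $\langle g_i-g_{i-1},\,v_i-g_i\rangle\ge0$. Expanding the squares,
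$$\|g_{i-1}\|^2+\|v_i\|^2-\|g_i\|^2=\|g_i-g_{i-1}-v_i\|^2+2\langle g_i-g_{i-1},\,v_i-g_i\rangle\ge0 .$$
Thus $\|g_i\|^2\le\|g_{i-1}\|^2+4a^2$ for every $i$, and $\|g_m\|^2\le4a^2m$. ∎

By Lemma 5 and a union bound, the hypothesis of Lemma 6 holds with probability at least $1-\beta$. Since $a\eta_m=2^{-m}R_0$, Theorem 1 follows with $p=p_m$. ∎

### Proof of Theorem 2

**Privacy.** Since $\varepsilon\le2\log(1/\delta)$,
$$\rho+2\sqrt{\rho\log(1/\delta)}\le\frac\varepsilon4+\frac\varepsilon{\sqrt2}\le\varepsilon .$$
The claim follows from Theorem 1 and Lemma 3.

**Excess risk.** Take $p$ and $g$ from Theorem 1. By Lemma 1,
$$F(p)-F^*\le\lambda^{-\frac1{\theta-1}}(2a\sqrt m)^{\frac\theta{\theta-1}} .$$
Recall that $F$ is $r$-Lipschitz, $R_0\le KR_*$ and $\frac\theta{\theta-1}\le\frac{\bar\theta}{\bar\theta-1}$. The choice of $m$ therefore gives
$$F(w_m)-F(p)\le2^{-m}rR_0\le n^{-\frac{\bar\theta}{2(\bar\theta-1)}}\,rR_*\le\lambda^{-\frac1{\theta-1}}\Big(\frac r{\sqrt n}\Big)^{\frac\theta{\theta-1}}. \tag{6}$$
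Add the two bounds and apply (4). ∎

### Proof of Theorem 3

By Lemma 1, the excess risk never exceeds $rR_*$. The failure event in Theorem 2 therefore contributes at most $\beta rR_*$ to the expectation. This is bounded by the last inequality of (6), so
$$\mathbb EF(w_m)-F^*\le3\lambda^{-\frac1{\theta-1}}(2a\sqrt m)^{\frac\theta{\theta-1}} .$$
The result follows from (4). ∎
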